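\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Cau}{\mathrm{Cauchy}(0,1)}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Independence and Cauchy Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X,Y$ be independent standard Gaussian vectors in $\R^d$, $d\ge2$. By a theorem of Pillai and Meng, every convex combination
\[
Z=\sum_{j=1}^m w_j\frac{a_j^\top X}{a_j^\top Y}
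\]
is standard Cauchy, whatever the nonzero vectors $a_j$. Pillai extended this identity to many dependent pairs and suggested that independence may be possible only in the Gaussian case. We characterize all independent pairs for which the identity holds, assuming neither densities nor moments. One of the two vectors must be symmetric, and for each $0<|p|<1$ the absolute moments of order $p$ of the linear forms in $X$, and of order $-p$ of those in $Y$, must agree with those of one Gaussian law $\mathrm N(0,\Sigma_p)$. The matrix $\Sigma_p$ may vary with $p$. This produces solutions in every dimension that are not elliptical and whose ratios have no rotational invariance. In infinite dimension these solutions disappear: two i.i.d.\ random sequences are Gaussian as soon as each single ratio $a^\top X/a^\top Y$ is standard Cauchy.
\end{abstract}

\maketitle

\section{Introduction}

Let $d\ge 2$, and let $X,Y$ be independent random vectors in $\R^d$. We always take them to be \emph{nondegenerate}, meaning that $\Prob(a^\top X=0)=\Prob(a^\top Y=0)=0$ for all $a\neq0$. For nonzero vectors $a,a_1,\dots,a_m$ and weights $w_j\ge0$ that sum to $1$, put
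\begin{equation}\label{eq:Z}
Z_a=\frac{a^\top X}{a^\top Y},\qquad Z=\sum_{j=1}^m w_jZ_{a_j}.
\end{equation}
The choice of the $a_j$ governs the dependence among the terms of $Z$. We call $(X,Y)$ a \emph{pivotal pair} if the law of $Z$ is the same for all $m$, $a_j$ and $w_j$. We call it a \emph{Cauchy pair} if this law is $\Cau$, with density $\pi^{-1}(1+z^2)^{-1}$.

Settling a conjecture of Drton and Xiao \cite{DX16}, Pillai and Meng \cite{PM16} showed that $\sum_j w_jG_j/G'_j\sim\Cau$ whenever $G,G'$ are i.i.d.\ centered Gaussian vectors whose coordinates have positive variances. In our terminology,
\begin{equation}\label{eq:PM}
\text{two independent $\mathrm N(0,\Sigma)$ vectors, $\Sigma>0$, form a Cauchy pair.}
\end{equation}
This is the reason why the Wald statistic of a monomial has a null limit free of the unknown covariance; see \cite{DX16}.

Pillai and Meng asked whether their identity is an accident or an instance of something general. Pillai \cite{Pil16} proved it for a large family of dependent pairs, all invariant under the rotations
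\begin{equation}\label{eq:rot}
(X,Y)\mapsto (X\cos\phi+Y\sin\phi,\;Y\cos\phi-X\sin\phi),
\end{equation}
and posed the problem of characterizing the phenomenon. He suggested that the Gaussian case may be the only one with $X$ and $Y$ independent, and he left open whether invariance under \eqref{eq:rot} accounts for all examples. Later, Liu and Wang \cite{LW26} allowed data-dependent weights under the same invariance. Liu \cite{Liu26} obtained converses concerning the weights, with the underlying direction taken to be uniform. Xu, Cohen, Davis and Samorodnitsky \cite{XCDS22} showed that two natural variants of the identity fail, and asked again how far it extends.

If invariance under \eqref{eq:rot} is assumed, then independence implies normality by the Kac--Bernstein theorem. If the identity is required only for the coordinate ratios, then there are trivial non-Gaussian solutions: take i.i.d.\ coordinates from one of the non-normal laws with Cauchy quotient found by Laha and Steck \cite{Lah59,Ste58}. Such examples say nothing about dependence among the ratios. The substantial problem is to find the laws that can replace the Gaussian law in \eqref{eq:PM}.

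We solve this problem. Let $\gamma_p=\E|N|^p$ for $N\sim\mathrm N(0,1)$. Theorem \ref{thm:main} states that $(X,Y)$ is a Cauchy pair if and only if one of $X,Y$ is symmetric and, for every $0<|p|<1$, there is a matrix $\Sigma_p>0$ with
\[
\E|a^\top X|^p=\gamma_p\,(a^\top\Sigma_pa)^{p/2},\qquad
\E|a^\top Y|^{-p}=\gamma_{-p}\,(a^\top\Sigma_pa)^{-p/2},\qquad a\ne0 .
\]
It suffices to test the averages $(Z_a+Z_b)/2$. The same theorem describes all pivotal pairs whose common law has finite absolute moments of all orders near zero.

Both of Pillai's questions can then be answered. For every finite $d$ there is an i.i.d.\ Cauchy pair that is not elliptical and whose ratios cannot be produced by any pair invariant under \eqref{eq:rot} (Theorem \ref{thm:example}). Normality does follow for i.i.d.\ pairs if $X$ splits into two independent blocks (Corollary \ref{cor:split}), and it always holds up to a scalar factor $1+O_{\Prob}(d^{-1/2})$ (Corollary \ref{cor:approx}). For $d=\infty$ it holds exactly, and single ratios suffice (Theorem \ref{thm:infinite}). Thus the examples of Laha and Steck have analogues in every finite dimension and none in infinite dimension.

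Two of our tools are classical. Mellin transforms were applied to the scalar quotient problem in \cite{Lah59,Kot60}, and the view of the Cauchy law as a harmonic measure is familiar from \cite{Let77,McC96}. We use them to turn pivotality into two bilinear equations for measures on the circle, which we then solve.

\section{Homogeneity and Cauchy}

Throughout, $|x|$ is the Euclidean norm and $\lambda$ is the uniform probability measure on the unit sphere. A random vector $X$ is \emph{symmetric} if $-X$ has the same law as $X$. For $C\sim\Cau$ and $|\re p|<1$, we have $\E|C|^p=\gamma_p\gamma_{-p}=1/\cos(\pi p/2)$.

The variable $|Z|^p$ is homogeneous of degree $p$ in $X$ and of degree $-p$ in $Y$. Its mean therefore depends on very little of the two laws, and that little may be Gaussian even though the laws are not. The relevant condition is that, for some matrix $\Sigma_p>0$ and some number $\kappa_p>0$,
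\begin{equation}\label{eq:G}
\E|a^\top X|^p=\gamma_p\,(a^\top\Sigma_pa)^{p/2},\qquad
\E|a^\top Y|^{-p}=\kappa_p\gamma_{-p}\,(a^\top\Sigma_pa)^{-p/2}\qquad\text{for all }a\neq0 .
\end{equation}
The next lemma is the classical injectivity of the $p$-cosine transform; see \cite{Kol05}.

\begin{lemma}\label{lem:hom}
Let $0<|p|<1$, $\kappa>0$ and $G\sim\mathrm N(0,\Sigma)$ with $\Sigma>0$. If $V$ is nondegenerate and $\E|a^\top V|^p=\kappa\,\E|a^\top G|^p$ for all $a\ne0$, then $\E\varphi(V)=\kappa\,\E\varphi(G)$ for every Borel function $\varphi\ge0$ such that $\varphi(tx)=|t|^p\varphi(x)$ for $t\neq0$.
\end{lemma}

\begin{proof}
Integration over $a$ with respect to $\lambda$ shows that $\E|V|^p<\infty$. Let $\mu$ be the even part of the finite signed measure
\[
B\mapsto \E\big[|V|^p;\,V/|V|\in B\big]-\kappa\,\E\big[|G|^p;\,G/|G|\in B\big].
\]
Then $\int|a^\top\theta|^p\mu(d\theta)=0$ for all $a\neq 0$. For a spherical harmonic $H$ of degree $2k$, the Funk--Hecke formula reads
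\[
\int|a^\top\theta|^pH(a)\,\lambda(da)=c\,H(\theta)\prod_{j=0}^{k-1}\frac{p-2j}{p+d+2j},\qquad c=c(d,p)>0 .
\]
The product is nonzero, so $\int H\,d\mu=0$. Since $\mu$ is even, $\mu=0$.
\end{proof}

\begin{lemma}\label{lem:suff}
Let $0<\delta\le1$. Suppose that one of $X,Y$ is symmetric and that \eqref{eq:G} holds for $0<p<\delta$. Then $(X,Y)$ is pivotal, $Z$ is symmetric, and $\E|Z|^p=\kappa_p/\cos(\pi p/2)$ for $0<p<\delta$.
\end{lemma}

\begin{proof}
Write $Z=S(X,Y)$, with $S=0$ where a denominator vanishes. Let $G,G'$ be $\mathrm N(0,\Sigma_p)$ vectors, independent of each other and of $Y$. Apply Lemma \ref{lem:hom} in each argument in turn, and then use \eqref{eq:PM}:
\[
\E|S(X,Y)|^p=\E|S(G,Y)|^p=\kappa_p\,\E|S(G,G')|^p=\frac{\kappa_p}{\cos(\pi p/2)} .
\]
These moments determine the law of $|Z|$. As $S$ is odd in each argument, $Z$ is symmetric.
\end{proof}

\section{Two ratios in the plane}\label{sec:plane}

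The converse of Lemma \ref{lem:suff} is essentially a planar problem. In this section $d=2$, the numbers $w\in(0,1)$ and $\delta\in(0,1]$ are fixed, and we assume that for some law $\nu$,
\begin{equation}\label{eq:H}
wZ_a+(1-w)Z_b\sim\nu\quad\text{for all }a,b\ne0,\qquad \int|x|^p\,\nu(dx)<\infty\quad\text{for }|p|<\delta .
\end{equation}
Taking $a=b$ gives
\begin{equation}\label{eq:prod}
\E|a^\top X|^p\;\E|a^\top Y|^{-p}=\int|x|^p\,\nu(dx),\qquad |p|<\delta .
\end{equation}
Both factors are therefore finite, and so are $\E|X|^p$ and $\E|Y|^p$ for $|p|<\delta$.

Identify $\R^2$ with $\mathbb C$ and write
\[
X=Re^{i\alpha},\quad Y=R'e^{i\beta},\quad \xi=e^{-2i\alpha},\quad\eta=e^{-2i\beta},\quad\sigma=\sgn\sin(\alpha-\beta).
\]
All the ratios are boundary values of one random M\"obius map. Indeed, $Z_a=g(-a^2)$ for $|a|=1$, where
\[
g(z)=\frac{X-z\bar X}{Y-z\bar Y}=\frac XY\cdot\frac{1-z\xi}{1-z\eta}.
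\]
If $\sigma=0$, then $\xi=\eta$ and $g$ is a real constant. Otherwise $\sigma g$ maps the unit disc onto the upper half-plane. Define $\omega\in[0,\pi)$ by $e^{2i\omega}=\eta/\xi$. For $|z|<1$, using principal branches, set
\[
h_z(\xi)=\frac1{1-z\xi},\qquad D_z=h_z(\eta)-h_z(\xi),\qquad K_{p,z}=e^{ip\omega}(1-z\xi)^p(1-z\eta)^{-p}.
\]
Both $D_z$ and $K_{p,z}$ are bounded functions of $(\xi,\eta)$, and $K_{p,z}\to1$ uniformly in $(\xi,\eta)$ as $p\to0$. Moreover,
\begin{equation}\label{eq:gK}
zg'(z)/g(z)=D_z,\qquad (\sigma g(z))^p=(R/R')^pK_{p,z}\quad\text{if }\sigma\neq0 .
\end{equation}

\begin{lemma}\label{lem:bilinear}
Under \eqref{eq:H}, for $k\in\{1,2\}$, $|p|<\delta$ and $|z|<1$,
\begin{align}
\E\big[(R/R')^pK_{p,z}D_z^k\big]&=0,\label{eq:even}\\
\E\big[\sigma\,(R/R')^pK_{p,z}D_z^k\big]&=0.\label{eq:odd}
\end{align}
\end{lemma}

\begin{proof}
Let $\tilde g(z)=g(z)$ if $\sigma\ge0$, and $\tilde g(z)=\overline{g(z)}$ if $\sigma=-1$. For $t\ge0$, each factor of
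\[
e^{itw\tilde g(z)}\,e^{it(1-w)\tilde g(z')}
\]
is harmonic in the disc and bounded by $1$, so it is the Poisson integral of its boundary values. By Fubini's theorem and \eqref{eq:H}, the product has mean $\int e^{itx}\nu(dx)$ for all $|z|,|z'|<1$. The events $\sigma=1$, $\sigma=0$ and $\sigma=-1$ contribute to this mean a holomorphic, a constant and an antiholomorphic function of $(z,z')$, respectively. Hence each contribution is constant. With $T=wg(z)+(1-w)g(z')$, it follows that $\E[e^{itT};\sigma=1]$ does not depend on $(z,z')$.

Let $C\sim\Cau$ be independent of $(X,Y)$, and put $T^*=\re T+C\im T$. By the Poisson formula for the upper half-plane,
\[
\E[F(T);\sigma=1]=\E[F(T^*);\sigma=1]
\]
for every bounded holomorphic $F$. The choices $F(\zeta)=e^{it\zeta}$, $t\ge0$, show that the law of the real variable $T^*$ on $\{\sigma=1\}$ does not depend on $(z,z')$. The choice $F(\zeta)=\zeta^{is}$, $s\in\R$, then shows that $\E[T^{is};\sigma=1]$ does not depend on $(z,z')$ either.

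The integrand $T^{is}$ is holomorphic and uniformly bounded, so we may differentiate under the expectation. At $z'=z$,
\[
\partial_zT^{is}=is\,w\,g^{is}\,\frac{g'}g,\qquad
\partial_z\partial_{z'}T^{is}=is(is-1)\,w(1-w)\,g^{is}\Big(\frac{g'}g\Big)^2 .
\]
By \eqref{eq:gK}, $\E[(R/R')^pK_{p,z}D_z^k;\sigma=1]=0$ for $p=is\neq0$ and $k=1,2$. Analytic continuation extends this to $|\re p|<\delta$. The pair $(-X,Y)$ satisfies \eqref{eq:H} with $\nu$ reflected, and it gives the same identity on $\{\sigma=-1\}$. On $\{\sigma=0\}$ we have $D_z=0$. Adding and subtracting the two identities proves the lemma.
\end{proof}

Equation \eqref{eq:even} determines the absolute moments. Define
\begin{equation}\label{eq:q}
q_p(a)=\big(\E|a^\top X|^p/\gamma_p\big)^{2/p}\quad (a\neq0),\qquad q_p(0)=0 .
\end{equation}
Since $\log(\E|a^\top X|^p/\gamma_p)$ vanishes at $p=0$, the function $p\mapsto q_p(a)$ extends to a positive real-analytic function on $(-\delta,\delta)$ for each $a\ne0$.

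\begin{lemma}\label{lem:even}
Under \eqref{eq:H}, the angles $\alpha$ and $\beta$ have densities, and $q_p$ is a positive definite quadratic form for every $|p|<\delta$.
\end{lemma}

\begin{proof}
We first solve \eqref{eq:even} at $p=0$. The case $k=1$ says that $\E\xi^n=\E\eta^n=:c_n$ for all $n\ge0$. The case $k=2$ then says that $\E[h_z(\xi)^2]=(\E h_z(\xi))^2$, that is,
\[
(n+1)c_n=\sum_{j=0}^nc_jc_{n-j}.
\]
By induction $c_n=c_1^n$, and $|c_1|<1$ by nondegeneracy. Thus $\E F(\xi)=\E F(\eta)=F(c_1)$ whenever $F$ is holomorphic near the closed disc. For $|c|<1$, the invertible real-linear map $L_cx=x-\bar c\bar x$ changes $\xi$ into $(\xi-c)/(1-\bar c\xi)$. For $c=c_1$, all positive powers of the new variable have mean zero. The hypothesis and the conclusions are unaffected when one invertible linear map is applied to both vectors. So we may assume that $\xi$ and $\eta$ have the uniform law $\lambda$. In particular, $\alpha$ and $\beta$ have densities.

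For real $p$ near $0$, define probability measures on the circle by
\[
P_p(B)=\frac{\E[R^p;\xi\in B]}{\E R^p},\qquad Q_p(B)=\frac{\E[(R')^{-p};\eta\in B]}{\E (R')^{-p}} .
\]
They are power series in $p$, convergent in total variation, whose coefficients are real signed measures. Also $P_0=Q_0=\lambda$. By independence, \eqref{eq:even} becomes
\begin{equation}\label{eq:B}
\mathcal B_{p,z,k}(P_p,Q_p)=0,\qquad\text{where }\ \mathcal B_{p,z,k}(u,v)=\iint K_{p,z}D_z^k\,u(d\xi)\,v(d\eta).
\end{equation}

We compare this solution with the Gaussian ones. Let $G_c$ have density proportional to $\exp(-|L_cx|^2/2)$. In polar coordinates one sees that the measure $P_p$ associated with $G_c$ is the probability measure
\[
\pi_{p,c}(d\xi)\propto|1-\bar c\xi|^{-2-p}\,\lambda(d\xi).
\]
By \eqref{eq:PM}, Lemma \ref{lem:bilinear} applies to two independent copies of $G_c$. Hence $(\pi_{p,c},\pi_{-p,c})$ solves \eqref{eq:B} for every $|c|<1$. Since $\int\xi\,d\pi_{0,c}=c$, the analytic implicit function theorem gives a real-analytic function $c(p)$ near $0$ such that $c(0)=0$ and
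\[
\int\xi\,d\pi_{p,c(p)}=\int\xi\,dP_p .
\]
Put $\tilde P_p=\pi_{p,c(p)}$ and $\tilde Q_p=\pi_{-p,c(p)}$. These are again power series in $p$ with constant term $\lambda$.

Suppose that $(P_p,Q_p)$ and $(\tilde P_p,\tilde Q_p)$ are not identical near $p=0$. Then for some $n\ge1$,
\[
P_p-\tilde P_p=p^nu+O(|p|^{n+1}),\qquad Q_p-\tilde Q_p=p^nv+O(|p|^{n+1}),
\]
where $u,v$ are real signed measures, not both zero. Write $u_j=\int\xi^j\,du$ and $v_j=\int\eta^j\,dv$. By construction, $u_0=v_0=u_1=0$. Subtracting the two instances of \eqref{eq:B} gives
\[
\mathcal B_{p,z,k}(P_p-\tilde P_p,Q_p)+\mathcal B_{p,z,k}(\tilde P_p,Q_p-\tilde Q_p)=0 .
\]
Divide by $p^n$ and let $p\to0$ to get $\mathcal B_{0,z,k}(u,\lambda)+\mathcal B_{0,z,k}(\lambda,v)=0$. The kernel $D_z^k$ is holomorphic in $\xi$ and in $\eta$ on the closed disc, so integration against $\lambda$ replaces the corresponding $h_z$ by $h_z(0)=1$. For $k=1$ and $k=2$ we obtain
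\begin{align*}
0&=\int(h_z-1)\,d(v-u)=\sum_{j\ge1}(v_j-u_j)z^j,\\
0&=\int(h_z-1)^2\,d(u+v)=\sum_{j\ge2}(j-1)(u_j+v_j)z^j .
\end{align*}
Therefore $u_j=v_j=0$ for all $j\ge0$. As $u$ and $v$ are real, $u=v=0$, a contradiction.

So $P_p=\pi_{p,c(p)}$ for small $p$. Since $|a^\top X|/R$ is a function of $\xi$, the moment $\E|a^\top X|^p$ is proportional to $\E|a^\top G_{c(p)}|^p$ as a function of $a$. Hence $q_p$ is a quadratic form for small $p$. Equivalently, for all $s,t\in\R$,
\[
q_p(se_1+te_2)=s^2q_p(e_1)+t^2q_p(e_2)+st\,\{q_p(e_1+e_2)-q_p(e_1)-q_p(e_2)\}.
\]
Both sides are analytic in $p$, so this identity holds on all of $(-\delta,\delta)$.
\end{proof}

Equation \eqref{eq:odd} takes care of the signs.

\begin{lemma}\label{lem:odd}
Under \eqref{eq:H}, at least one of $X,Y$ is symmetric.
\end{lemma}

\begin{proof}
Suppose that neither is. By uniqueness of Mellin transforms, the signed measure
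\[
B\mapsto\E[R^p;\alpha\in B]-\E[R^p;\alpha+\pi\in B]
\]
on $\R/2\pi\mathbb Z$ does not vanish for all small $p$. By Lemma \ref{lem:even}, its first nonzero Taylor coefficient in $p$ has a real density $u$, and $u(\theta+\pi)=-u(\theta)$. Define $v$ in the same way from $(R')^{-p}$ and $\beta$. The kernel $\sigma K_{p,z}D_z^k$ changes sign when either angle is shifted by $\pi$. Abbreviate $h(\theta)=h_z(e^{-2i\theta})$. The term of lowest order in $p$ in \eqref{eq:odd} then gives
\begin{equation}\label{eq:odd0}
\iint_{J\times J}\sgn(\alpha-\beta)\,\{h(\beta)-h(\alpha)\}^k\,u(\alpha)v(\beta)\,d\alpha\,d\beta=0,\qquad k=1,2,
\end{equation}
for every interval $J=(\theta_0,\theta_0+\pi)$.

Let $U(\theta)=\int_{\theta-\pi}^\theta u$ and $V(\theta)=\int_{\theta-\pi}^\theta v$. Then $U'=2u$ a.e., $U(\theta+\pi)=-U(\theta)$, and
\[
U(\theta)=\int_J\sgn(\theta-\alpha)u(\alpha)\,d\alpha,\qquad\theta\in J .
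\]
The same holds for $V$. For $k=1$, \eqref{eq:odd0} says that $\int_Jh\,(UV)'=0$ for all $|z|<1$. Hence the real $\pi$-periodic function $UV$ is constant. As $U$ has a zero, $UV=0$. So $V$ vanishes on the open set $\{U\ne0\}$, and thus $Uv=0$ a.e. Likewise $uV=0$ a.e. Consequently, every bounded function of $\alpha$ alone, or of $\beta$ alone, integrates to zero against $\sgn(\alpha-\beta)u(\alpha)v(\beta)$. The case $k=2$ therefore reduces to
\begin{equation}\label{eq:odd1}
\iint_{J\times J}\sgn(\alpha-\beta)\,h(\alpha)h(\beta)\,u(\alpha)v(\beta)\,d\alpha\,d\beta=0 .
\end{equation}
This also holds for $|z|>1$, because $h_z=1-\overline{h_{1/\bar z}}$ on the unit circle.

Let $I$ be a component of $\{U\neq0\}$, and take $\theta_0$ to be its left endpoint. Then $I\subseteq J$ and $v=0$ a.e.\ on $I$. Thus \eqref{eq:odd1} can be written as $F_1F_2=F_3$, where
\[
F_1(z)=\int_Ihu,\qquad F_2(z)=\int_{J\setminus I}hv,
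\]
and $F_3$ is the part of the integral in \eqref{eq:odd1} over $(J\setminus I)^2$. The functions $F_2,F_3$ are holomorphic on the connected open set $\{|z|\ne1\}\cup\{e^{2i\theta}:\theta\in I\}$. Also $F_2\not\equiv0$, because its Taylor coefficients are the Fourier coefficients of the nonzero real function $v|_J$. Hence $F_1$ extends continuously across $e^{2i\theta}$ for all but countably many $\theta\in I$. On the other hand, $h_z-h_{1/\bar z}$ is the Poisson kernel, so
\[
\lim_{r\uparrow1}\big\{F_1(re^{2i\theta})-F_1(r^{-1}e^{2i\theta})\big\}=\pi u(\theta)\qquad\text{for a.e. }\theta\in I .
\]
It follows that $u=0$ a.e.\ on $I$. Then $U=U(\theta_0)=0$ on $I$, a contradiction.
\end{proof}

\section{Characterization of Cauchy pairs}

We return to arbitrary $d\ge2$ and state the characterization.

\begin{theorem}\label{thm:main}
Let $X,Y$ be independent nondegenerate random vectors in $\R^d$, $d\ge2$. The following are equivalent.
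\begin{enumerate}
\item[(a)] For some $w\in(0,1)$, $wZ_a+(1-w)Z_b\sim\Cau$ for all $a,b\ne0$.
\item[(b)] $(X,Y)$ is a Cauchy pair.
\item[(c)] One of $X,Y$ is symmetric, and \eqref{eq:G} holds with $\kappa_p=1$ for all $0<|p|<1$.
\end{enumerate}
More generally, suppose that for some $\delta\in(0,1]$ and some $a_0\ne0$ we have $\E|Z_{a_0}|^p<\infty$ for $|p|<\delta$. Then the following are equivalent.
\begin{enumerate}
\item[(a$'$)] For some $w\in(0,1)$, the law of $wZ_a+(1-w)Z_b$ is the same for all $a,b\ne0$.
\item[(b$'$)] $(X,Y)$ is a pivotal pair.
\item[(c$'$)] One of $X,Y$ is symmetric, and \eqref{eq:G} holds for all $0<|p|<\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma \ref{lem:suff} shows that (c$'$) implies (b$'$), and (b$'$) clearly implies (a$'$). Assume (a$'$), and call the common law $\nu$. For every $2\times d$ matrix $A$ of rank two, the pair $(AX,AY)$ satisfies \eqref{eq:H}. By Lemma \ref{lem:even}, the function $q_p$ of \eqref{eq:q} is a positive definite quadratic form on each plane through the origin. In particular it obeys the parallelogram law. By the Jordan--von Neumann argument, $q_p(a)=a^\top\Sigma_pa$ for some $\Sigma_p>0$. This is the first identity in \eqref{eq:G}. The second follows from \eqref{eq:prod}, with
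\[
\kappa_p=\cos(\pi p/2)\int|x|^p\,\nu(dx).
\]
If neither vector were symmetric, there would be $a,b$ such that neither $a^\top X$ nor $b^\top Y$ is symmetric. Choosing $A$ with $a$ and $b$ in its row space would contradict Lemma \ref{lem:odd}. This proves (c$'$).

Under (a), the moment assumption holds with $\delta=1$, and the last display gives $\kappa_p=1$. So (a) implies (c). Lemma \ref{lem:suff} shows that (c) implies (b), and (b) implies (a).
\end{proof}

\begin{remark}\label{rem:iid}
For i.i.d.\ vectors the criterion involves a single law. They form a Cauchy pair if and only if $X$ is symmetric and there are matrices $\Sigma_p>0$ with
\begin{equation}\label{eq:iid}
\E|a^\top X|^p=\gamma_p(a^\top\Sigma_pa)^{p/2},\qquad \Sigma_{-p}=\Sigma_p,\qquad 0<|p|<1 .
\end{equation}
Under (c$'$), the matrices $\Sigma_{-p}$ and $\Sigma_p$ need only be proportional.
\end{remark}

\begin{example}
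Let $G\sim\mathrm N(0,I_d)$ and $X=G/|G|^2$. Then \eqref{eq:iid} holds with $\Sigma_p=(\E|G|^{-p}/\E|G|^p)^{2/p}I_d$. This is the analogue of the scalar example $1/N$ in \cite{Ste58}. It is not Gaussian, but its ratios have the same joint law as Gaussian ratios.
\end{example}

\begin{example}
Let $N\sim\mathrm N(0,1)$ be independent of $G\sim\mathrm N(0,I_d)$, and let $X=e^{NG_1}G$. For $|p|<1$,
\[
\E|a^\top X|^p=\E\big[e^{p^2G_1^2/2}|a^\top G|^p\big]
=\frac{\gamma_p}{\sqrt{1-p^2}}\Big(|a|^2+\frac{p^2}{1-p^2}\,(a^\top e_1)^2\Big)^{p/2}.
\]
Two independent copies of $X$ form a pivotal pair with $\kappa_p=(1-p^2)^{-1}$. Here the shape of $\Sigma_p$ changes with $p$, which cannot happen for an elliptical law.
\end{example}

\section{Cauchy without rotational invariance}

The shape of $\Sigma_p$ can also change when $\kappa_p=1$. Write the ratios as $Z_{a_j}=\tan\Theta_j$. If they come from a pair invariant under \eqref{eq:rot}, dependent or not, then their joint law is invariant under the maps
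\begin{equation}\label{eq:shift}
(\tan\Theta_1,\dots,\tan\Theta_m)\mapsto(\tan(\Theta_1+\phi),\dots,\tan(\Theta_m+\phi)),\qquad\phi\in\R .
\end{equation}
The proofs in \cite{PM16,Pil16,LW26} rest on this property. We show that a Cauchy pair need not have it.

\begin{theorem}\label{thm:example}
For every $d\ge2$ there is an i.i.d.\ Cauchy pair in $\R^d$ whose common law has a density and is not elliptical, and for which the joint law of the $2d-1$ ratios
\begin{equation}\label{eq:ratios}
\frac{X_j}{Y_j}\quad(1\le j\le d),\qquad \frac{X_1+X_j}{Y_1+Y_j}\quad(2\le j\le d)
\end{equation}
is not invariant under the maps \eqref{eq:shift}.
\end{theorem}

\begin{proof}
We prescribe the Mellin transform of the density along each ray. Let $\chi_n$ denote the norm of a standard Gaussian vector in $\R^n$. Let $f_0$ be the density of $\log\chi_{d+2}+W/d$, where $W$ is an independent standard exponential variable. Explicitly,
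\[
f_0(t)\propto e^{-dt}\int_{-\infty}^t\exp\{(2d+2)s-e^{2s}/2\}\,ds,
\]
so $f_0(t)$ lies between two positive multiples of $\min\{e^{-dt},e^{(d+2)t}\}$. Its Laplace transform is
\[
M(p)=\int e^{pt}f_0(t)\,dt=\frac{d+p}{d-p}\cdot\frac{2^{p/2}\,\Gamma((d+p)/2)}{\Gamma(d/2)},
\]
and the last factor equals $\E\chi_d^p$ when $p>-d$. In the strip $-d-3\le\re p\le d+1$, the meromorphic function $M$ has only the simple poles $d$ and $-d-2$, and it is bounded outside any neighborhood of them.

For small $\epsilon>0$ and $|\theta|=1$, put
\[
\Lambda_p=I_d+\epsilon e^{p^2}e_1e_1^\top,\qquad
r(p,\theta)=(1+\epsilon e^{p^2})^{1/2}(1+\epsilon e^{p^2}\theta_1^2)^{-(d+p)/2}-1 .
\]
The function $r(\cdot,\theta)$ is holomorphic on a neighborhood of the strip. On the strip it satisfies $|r(p,\theta)|\le C_d\,\epsilon\,(1+|s|)e^{-s^2}$, where $s=\im p$. Define the real function
\[
f(t,\theta)=f_0(t)+\frac1{2\pi i}\int_{\re p=0}e^{-pt}M(p)\,r(p,\theta)\,dp .
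\]
Move the contour to $\re p=d+1$ when $t\ge0$, and to $\re p=-d-3$ when $t<0$. The residue and the remaining integral are both $O(\epsilon\min\{e^{-dt},e^{(d+2)t}\})$, uniformly in $t$ and $\theta$. We can therefore fix $\epsilon$ so small that $|f-f_0|\le f_0/2$. In particular $f>0$. Fourier inversion and analytic continuation give
\[
\int e^{pt}f(t,\theta)\,dt=M(p)\{1+r(p,\theta)\},\qquad -d-2<\re p<d .
\]

For real $|p|<d$, let $G_p\sim\mathrm N(0,\Lambda_p^{-1})$. In polar coordinates, $\E\chi_d^p\,\{1+r(p,\theta)\}$ is the $\lambda$-density of the measure $B\mapsto\E[|G_p|^p;G_p/|G_p|\in B]$. The case $p=0$ shows that $f(t,\theta)\,dt\,\lambda(d\theta)$ is a probability measure. Let $X=e^t\theta$ under this measure, and let $Y$ be an independent copy. Then $X$ is symmetric and has a density. Moreover,
\begin{equation}\label{eq:transfer}
\E\varphi(X)=\frac{d+p}{d-p}\,\E\varphi(G_p),\qquad |p|<d,
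\end{equation}
whenever $\varphi$ is positively homogeneous of degree $p$ and is either nonnegative or bounded on the sphere. Thus \eqref{eq:iid} holds with
\[
\Sigma_p=\Big(\frac{d+p}{d-p}\Big)^{2/p}\Lambda_p^{-1},
\]
and $(X,Y)$ is a Cauchy pair. These matrices are not all proportional, so $X$ is not elliptical.

Suppose now that the law of \eqref{eq:ratios} is invariant under \eqref{eq:shift}. Outside a Lebesgue null set, these ratios determine every $Y_j/Y_1$, and hence they determine $(X,Y)$ up to a common nonzero scalar. Let $F$ be smooth on $\R^{2d}\setminus\{0\}$, with $F(tx,ty)=F(x,y)$ for $t\ne0$. Then $\E F(X,Y)$ is unchanged by \eqref{eq:rot}, and differentiation at $\phi=0$ gives
\begin{equation}\label{eq:gen}
\E[Y^\top\nabla_xF(X,Y)]=\E[X^\top\nabla_yF(X,Y)] .
\end{equation}
This extends to $F=(|x|/|y|)^{1/2}H$, where $H$ is smooth on $(\R^d\setminus\{0\})^2$ and $H(sx,ty)=\sgn(st)H(x,y)$ for $s,t\ne0$. To see this, multiply $F$ by $\psi(n^{-1}\log(|x|/|y|))$, where $\psi$ is a smooth compactly supported function equal to $1$ near $0$, and let $n\to\infty$. The two integrands are dominated by multiples of $(|X|/|Y|)^{-1/2}$ and $(|X|/|Y|)^{3/2}$, which are integrable because $3/2<d$.

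For such $F$, the integrand on the left of \eqref{eq:gen} has degrees $(-\frac12,\frac12)$ in $(x,y)$, and the one on the right has degrees $(\frac32,-\frac32)$. Apply \eqref{eq:transfer} in both variables. The scalar factors cancel, and $\Lambda_{-p}=\Lambda_p$. We may then integrate by parts against the Gaussian densities, as $F$ is locally in $W^{1,1}$ in each variable. With $G'_p$ an independent copy of $G_p$, the result is
\begin{equation}\label{eq:contra}
\E\big[F(G_{1/2},G'_{1/2})\,G_{1/2}^\top\Lambda_{1/2}G'_{1/2}\big]
=\E\big[F(G_{3/2},G'_{3/2})\,G_{3/2}^\top\Lambda_{3/2}G'_{3/2}\big].
\end{equation}
For $y=e_1+e_2$, the vectors $\Lambda_{1/2}y$ and $\Lambda_{3/2}y$ are linearly independent. So the open set of pairs of unit vectors with $x^\top\Lambda_{1/2}y>0>x^\top\Lambda_{3/2}y$ is nonempty. Take a nonzero, nonnegative bump function with small support in this set, and extend it to $H$ by the rule $H(sx,ty)=\sgn(st)H(x,y)$. Then the left side of \eqref{eq:contra} is positive and the right side is negative, a contradiction.
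\end{proof}

\section{Normality from Cauchy ratios}

Although Cauchy pairs need not be Gaussian, Pillai's suggestion is correct in three precise senses. The first requires one additional independence. It is in the spirit of the characterizations of normality in \cite{Kot67,Let81}, which use the direction of a single vector with independent components.

\begin{corollary}\label{cor:split}
Let $X,Y$ be i.i.d.\ and satisfy \textup{(c$'$)}; for instance, let them form a Cauchy pair. If $X=(X',X'')$, where $X'$ and $X''$ are independent and have positive dimensions, then $X$ is centered Gaussian.
\end{corollary}

\begin{proof}
Let $V_1=a^\top X'$ and $V_2=b^\top X''$, with $a,b\ne0$. These variables are independent and symmetric, and it suffices to show that they are normal. The vector $(V_1,V_2)$ satisfies the first identity in \eqref{eq:G} with some $2\times2$ matrix $S_p$. It has the same law as $(V_1,-V_2)$, so $S_p$ is diagonal. Write its diagonal entries as $e^{2\ell_1(p)}$ and $e^{2\ell_2(p)}$. The functions $\ell_1,\ell_2$ are analytic at $0$. Lemma \ref{lem:hom}, applied to $|x_1|^s|x_2|^t$ with small $s,t>0$, gives
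\[
s\,\ell_1(s)+t\,\ell_2(t)=s\,\ell_1(s+t)+t\,\ell_2(s+t).
\]
Let $A_n$ and $B_n$ be the Taylor coefficients of $\ell_1$ and $\ell_2$. For $n\ge1$, the coefficients of $s^nt$ and $st^n$ give $nA_n+B_n=A_n+nB_n=0$. So $A_n=B_n=0$ for $n\ge2$, and $A_1=-B_1$. By Remark \ref{rem:iid}, $\ell_1-\ell_2$ is even, so $A_1=B_1$ as well. Hence $\ell_1$ and $\ell_2$ are constant, and $V_1,V_2$ are normal.
\end{proof}

Second, every i.i.d.\ Cauchy pair in high dimension is close to a Gaussian one.

\begin{corollary}\label{cor:approx}
Let $X,Y$ be an i.i.d.\ Cauchy pair in $\R^d$. On an enlarged probability space, $X=e^LG$, where $G$ is a centered Gaussian vector and $L$ is a real random variable, possibly dependent on $G$, with $\E L=0$ and $\E L^2\le1/(d-1)$.
\end{corollary}

\begin{proof}
The matrix $\Sigma_p$ in \eqref{eq:iid} is even and analytic in $p$, with $\Sigma_0>0$. After a linear change of coordinates, $\Sigma_p=I_d+O(p^2)$. Letting $p\to0$ in Lemma \ref{lem:hom} and using symmetry shows that $X/|X|$ is uniform. Integrating \eqref{eq:iid} over unit vectors $a$ gives $\E|X|^p=\E\chi_d^p\,(1+O(|p|^3))$. Hence $\log|X|$ and $\log\chi_d$ have the same mean and variance. Take $\chi_d$ independent of $X$, and set $G=\chi_dX/|X|$ and $L=\log|X|-\log\chi_d$. Then $\E L=0$ and
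\[
\E L^2=2\,\mathrm{Var}(\log\chi_d)=\frac12\sum_{n\ge0}\frac1{(n+d/2)^2}\le\frac12\int_{(d-1)/2}^\infty\frac{dx}{x^2}=\frac1{d-1}.\qedhere
\]
\end{proof}

Third, in infinite dimension normality is exact, and convex combinations are no longer needed.

\begin{theorem}\label{thm:infinite}
Let $X=(X_1,X_2,\dots)$ and $Y=(Y_1,Y_2,\dots)$ be independent random sequences, with arbitrary dependence within each. Suppose that $a^\top X/a^\top Y$ is almost surely defined and has law $\Cau$ for every nonzero finitely supported $a$. Then one of $X,Y$ is a centered Gaussian sequence, and the other has the same Gaussian law after multiplication by an independent uniform random sign. In particular, if $X$ and $Y$ have the same law, then both are centered Gaussian.
\end{theorem}

\begin{proof}
We first construct linear forms that behave like independent Gaussian noise. For this we combine Tyler's normalization \cite{Tyl87} with the random projection argument of Diaconis and Freedman \cite{DF84}.

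Fix $n\ge 2$, and let $\mu$ be the average of the laws of the directions of $(X_1,\dots,X_n)$ and $(Y_1,\dots,Y_n)$. It gives no mass to any hyperplane through the origin. By compactness there is $\tau>0$ such that $\mu\{x:|e^\top x|\le\tau\}\le1/(2n)$ for all unit vectors $e$. Let $A$ have determinant $1$ and operator norm $s\ge1/\tau$. For unit $x$ we have $|Ax|\ge s^{1-n}$, and also $|Ax|\ge s|e^\top x|$ for a suitable unit vector $e$. Therefore
\[
\int\log|Ax|\,\mu(dx)\ge\Big(1-\frac1{2n}\Big)\log(\tau s)-\frac{n-1}{2n}\log s=\frac12\log s+\Big(1-\frac1{2n}\Big)\log\tau .
\]
So this integral attains its minimum over $\{\det A=1\}$ at some matrix $A_n$. Put
\[
X^{(n)}=A_n(X_1,\dots,X_n),\qquad Y^{(n)}=A_n(Y_1,\dots,Y_n),
\]
and let $U_n,V_n$ be the directions of these vectors. Differentiating along $e^{tH}A_n$, for symmetric $H$ of trace zero, gives $\E U_nU_n^\top+\E V_nV_n^\top=2I_n/n$. By independence,
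\begin{equation}\label{eq:orth}
\E(U_n^\top V_n)^2\le2/n .
\end{equation}

Let $G_n\sim\mathrm N(0,I_n)$ be independent of $(X,Y)$, and let $\rho_n=|X^{(n)}|/|Y^{(n)}|$. Conditioning on $G_n$ shows that
\[
\frac{G_n^\top X^{(n)}}{G_n^\top Y^{(n)}}=\rho_n\frac{G_n^\top U_n}{G_n^\top V_n}\sim\Cau .
\]
Given $(X,Y)$, the variables $G_n^\top U_n$ and $G_n^\top V_n$ are standard normal, and by \eqref{eq:orth} their correlation tends to zero in probability. Hence, for $C\sim\Cau$ and $s\in\R$,
\[
\E|C|^{is}=\E\rho_n^{is}\;\E|C|^{is}+o(1).
\]
As $\E|C|^{is}=1/\cosh(\pi s/2)\ne0$, we get $\rho_n\to1$ in probability. Rescale $A_n$ so that $1$ is a median of $|X^{(n)}|$. For $c>1$, independence gives
\[
\Prob(|Y^{(n)}|>c)\le2\,\Prob(\rho_n<1/c),\qquad \Prob(|Y^{(n)}|<1/c)\le2\,\Prob(\rho_n>c).
\]
So both norms tend to $1$, and the Gram matrix of $X^{(n)},Y^{(n)}$ tends to $I_2$, in probability.

Now fix a finitely supported $b\ne0$ and a number $t>0$. The ratio of $b^\top X+tG_n^\top X^{(n)}$ to $b^\top Y+tG_n^\top Y^{(n)}$ is $\Cau$, again by conditioning on $G_n$. Letting $n\to\infty$ yields
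\begin{equation}\label{eq:noise}
\frac{b^\top X+tN_1}{b^\top Y+tN_2}\sim\Cau\qquad\text{for all }t>0,
\end{equation}
where $N_1,N_2$ are standard normal, independent of each other and of $(X,Y)$.

It remains to remove the noise. Let $\Phi$ be the characteristic function of $(b^\top Y,b^\top X)$, and for $k\ge1$ set
\[
\Phi_k(r)=\frac1{2\pi}\int_0^{2\pi}\Phi(r\cos\theta,r\sin\theta)\,e^{2ik\theta}\,d\theta .
\]
Let $(R_t,\Theta_t)$ be the polar coordinates of $(b^\top Y+tN_2,\,b^\top X+tN_1)$. In terms of the Bessel function $J_{2k}$,
\[
\Phi_k(r)\,e^{-t^2r^2/2}=(-1)^k\,\E\big[J_{2k}(rR_t)\,e^{2ik\Theta_t}\big].
\]
The integral $\int_0^\infty J_{2k}(r)\,dr/r$ converges absolutely and equals $1/(2k)$. By \eqref{eq:noise}, $\Theta_t$ is uniform modulo $\pi$. Fubini's theorem therefore gives
\[
\int_0^\infty\Phi_k(r)\,e^{-t^2r^2/2}\,\frac{dr}r=\frac{(-1)^k}{2k}\,\E e^{2ik\Theta_t}=0,\qquad t>0,
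\]
with absolute convergence. By uniqueness of Laplace transforms, $\Phi_k=0$ for all $k\ge1$. Thus the even part of $\Phi$, which is $\re\Phi$, is a radial function.

Let $\varphi_X,\varphi_Y$ be the characteristic functions of $b^\top X,b^\top Y$. We have shown that $\re\{\varphi_X(x)\varphi_Y(y)\}=f(x^2+y^2)$ for some continuous $f$. Comparing $y$ with $-y$ gives
\[
\re\varphi_X(x)\,\re\varphi_Y(y)=f(x^2+y^2),\qquad \im\varphi_X(x)\,\im\varphi_Y(y)=0 .
\]
The first equation is Maxwell's. It implies $\re\varphi_X(x)=\re\varphi_Y(x)=f(x^2)$ and then $f(x^2)f(y^2)=f(x^2+y^2)$, so $f(x^2)=e^{-vx^2/2}$ for some $v=v(b)\ge0$. As $b$ is arbitrary, $X$ and $Y$ have the same centered Gaussian law after multiplication by an independent uniform sign.

In particular, the functions $b\mapsto\E\sin(b^\top X)$ and $b\mapsto\E\sin(b^\top Y)$ are real-analytic on each $\R^n$. By the second equation their product is zero, so for each $n$ one of them vanishes on $\R^n$. The spaces $\R^n$ are nested, so one of them vanishes on all of these spaces. The corresponding sequence is symmetric, and hence Gaussian.
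\end{proof}

\begin{remark}
Theorem \ref{thm:infinite} and \eqref{eq:PM} together show that, for independent sequences, if every single ratio $Z_a$ is standard Cauchy, then so is every convex combination of these ratios.
\end{remark}

\end{document}
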